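# A Short Proof of the Logarithmic Approximation for Security Games with Costly Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender buys resources and then deploys them at random, so that every target is protected with a prescribed probability. Bhattacharya, Conitzer, and Munagala showed that the cheapest purchase can be approximated in polynomial time within a factor $O(\log|\mathcal T|+\log|\mathcal S|)$, where $\mathcal T$ is the set of targets and $\mathcal S$ is the explicitly listed set of schedules. We give a short, self-contained proof. A deterministic greedy algorithm fills in a calendar of $|\mathcal T|$ days, and the defender plays a uniformly random day. The analysis rests on one counting lemma and uses no linear programming. It gives the ratio $3+6\ln|\mathcal T|$.

## 1 Introduction

In a Stackelberg game, one player announces a mixed strategy and the other responds to it. Kiekintveld *et al.* [8] used this model for a general class of security problems. A defender sends *resources* on *schedules*, each of which protects a set of *targets*, and an attacker chooses a target knowing how likely each one is to be protected.

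Bhattacharya, Conitzer, and Munagala [2] introduced the version in which resources have prices. The defender makes a single purchase and may then randomize the deployment. Her goal is to spend as little as possible while meeting a required probability of protection at each target. They observed that this problem contains Set Cover, and their main theorem is a polynomial-time $O(\log|\mathcal T|+\log|\mathcal S|)$ approximation.

Their proof separates big requirements from small ones. The big ones are handled through two linear programs and Set Cover. For the small ones, the proof discretizes an optimal solution and bounds an exponentially large integer program in terms of it. It then solves that program by Dobson's algorithm [5], with submodular maximization as an approximate oracle, and analyzes an independent random deployment. The authors also announce an $O(\log|\mathcal T|)$ ratio, without proof, based on an approximate separation oracle and randomized rounding. We know of no other proof of the theorem.

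**Our Results and Techniques.** We prove the theorem with ratio $3+6\ln|\mathcal T|$, for arbitrary nonnegative costs and arbitrary requirements (Theorem 1). This also establishes the bound announced in [2].

Let $n=|\mathcal T|$. We build a calendar of $n$ days in which a target with requirement $q$ is protected on at least $\lceil nq\rceil$ days. A uniformly random day then meets every requirement, so big and small requirements need no separate treatment. Section 3.1 describes the greedy algorithm that fills in the calendar.

The difficulty is that an optimal strategy need not fit into such a calendar. Section 3.2 avoids discretizing it, and instead compares each day of a greedy step with a random draw from the optimal strategy. Rounding up the requirements adds at most $1/n$ per target, hence at most $1$ in total. The greedy gain on the day in question is a positive integer, so it pays for this error.

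Several ingredients are classical. Buying by cost per unit of gain, with its harmonic analysis, is the method of Chvátal [4], extended by Dobson [5] and Wolsey [11]. Nesting one greedy procedure inside another is already done in [2]. Our inner procedure is the locally greedy algorithm of Fisher, Nemhauser, and Wolsey [7] (see Chekuri and Kumar [3] for coverage problems), and Lemma 1 adapts its usual analysis. Comparing a greedy step with a random one is the viewpoint of Young [12]. Strategies that are uniform on a short list appear in Althöfer [1] and in Lipton and Young [9], and were used for security games by Paruchuri *et al.* [10]. Our contribution is the calendar formulation of this problem, together with the comparison in Lemma 1.

*Remark.* The proofs below do not depend on any cited result.

## 2 Notations and Preliminaries

The input lists the targets $\mathcal T$, the schedules $\mathcal S$, and the resource types $\Theta$. Schedule $s$ defends the targets in $T(s)\subseteq\mathcal T$. A resource of type $\theta$ costs $c(\theta)\ge0$ and can take at most one schedule from $S(\theta)\subseteq\mathcal S$. Any number of resources of each type may be bought, and $\theta_r$ denotes the type of resource $r$. Target $t$ has a threshold $q_t\in[0,1]$. All numbers are rational.

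An *assignment* gives each purchased resource at most one permitted schedule. It defends the targets of all the schedules it uses. A *solution* consists of a fixed set of resources and a probability distribution on their assignments, under which each target $t$ is defended with probability at least $q_t$. The Security-Game problem asks for a solution of minimum total cost.

As in [2], we assume that a solution exists. We discard types with $S(\theta)=\emptyset$ and targets with $q_t=0$. If no target remains, we buy nothing. From now on, therefore,
$$n=|\mathcal T|\ge1\qquad\text{and}\qquad q_t>0\ \text{ for all }t.$$
Fix an optimal solution. Let $\mathcal R^*$ be its set of resources and let $\mathrm{OPT}=\sum_{r\in\mathcal R^*}c(\theta_r)$.

**Definition 1.** *A* calendar *is a set of resources together with one assignment for each of the days $1,\dots,n$. Let $k_t$ be the number of days on which it defends target $t$. The* quota *of $t$, the* deficit *of $t$, and the* total deficit *are*
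$$m_t=\lceil nq_t\rceil,\qquad d_t=\max(0,\,m_t-k_t),\qquad D=\sum_{t\in\mathcal T}d_t .$$

If $D=0$, then playing a uniformly random day defends each $t$ with probability $k_t/n\ge q_t$, so we have a solution. The analysis of the cost uses only two properties of the integers $m_t$:
$$m_t\le n\qquad\text{and}\qquad \frac{m_t}{n}\le q_t+\frac1n. \tag{1}$$

For example, take three targets with threshold $2/3$, schedules with $T(s_i)=\{t_i\}$, and one type that can take any schedule. Every quota is $2$. Two resources that follow $(s_1,s_1,s_2)$ and $(s_2,s_3,s_3)$ over the three days form a calendar with $D=0$.

## 3 Approximation Algorithm

### 3.1 Filling in the Calendar

The algorithm buys one resource at a time. To decide which, it tries out a resource of each type, choosing the schedules greedily from the first day to the last (Figure 1).

> **Trial($\theta$).** Add an idle resource of type $\theta$ to a copy of the current calendar. For $j=1,\dots,n$:
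>
> 1. Call a target *open* if, in the copy as it now stands, it has positive deficit and is undefended on day $j$.
> 2. On day $j$, give the new resource a schedule in $S(\theta)$ that defends the most open targets. Let $g_j(\theta)$ be their number.
>
> The *gain* of the trial is $g(\theta)=\sum_j g_j(\theta)$.
>
> **Main loop.** Start with the calendar that has no resources. While $D>0$:
>
> 1. Run Trial($\theta$) for every $\theta\in\Theta$, each from the same current calendar.
> 2. Among the trials with positive gain, choose one minimizing $c(\theta)/g(\theta)$. Its copy becomes the current calendar.
>
> Buy the resources of the final calendar, and play a uniformly random day.

**Fig. 1.** Greedy algorithm for the Security-Game problem.

The step for day $j$ lowers the deficits of $g_j(\theta)$ targets by one each, and changes no other deficit. Hence Trial($\theta$) lowers $D$ by exactly $g(\theta)$.

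### 3.2 Bounding the Cost

**Lemma 1.** *Take any calendar, with total deficit $D$, and run all the trials from it. Then*
$$D\le 3\sum_{r\in\mathcal R^*}g(\theta_r).$$

*Proof.* Throughout, $k_t$ and $d_t$ refer to the given calendar. Put
$$G_j=\sum_{r\in\mathcal R^*}g_j(\theta_r),\qquad G=\sum_{j=1}^nG_j=\sum_{r\in\mathcal R^*}g(\theta_r).$$
Let $B$ be the set of targets whose deficit is positive at the end of Trial($\theta_r$) for every $r\in\mathcal R^*$. A target outside $B$ has its entire deficit removed by at least one of these trials, so
$$\sum_{t\notin B}d_t\le G. \tag{2}$$

Fix a day $j$, and let $B_j$ be the set of targets in $B$ that the given calendar leaves undefended on that day. Deficits never increase during a trial, and the steps for earlier days do not alter day $j$. So for each $r\in\mathcal R^*$, every target of $B_j$ is open when Trial($\theta_r$) reaches day $j$. By the greedy choice, no schedule in $S(\theta_r)$ defends more than $g_j(\theta_r)$ targets of $B_j$. Thus no assignment of $\mathcal R^*$ defends more than $G_j$ of them.

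A random assignment from the optimal solution defends at least $\sum_{t\in B_j}q_t$ of them in expectation. Therefore
$$\sum_{t\in B_j}q_t\le G_j .$$
If $B_j$ is nonempty, the left side is positive, so the integer $G_j$ is at least $1\ge|B_j|/n$. Hence $|B_j|/n\le G_j$ whether or not $B_j$ is empty, and (1) gives
$$\sum_{t\in B_j}\frac{m_t}{n}\le\sum_{t\in B_j}q_t+\frac{|B_j|}{n}\le 2G_j. \tag{3}$$

Each $t\in B$ lies in exactly $n-k_t$ of the sets $B_j$. Since $m_t\le n$, it also satisfies $d_t=m_t-k_t\le (n-k_t)\,m_t/n$. Summing (3) over the days, we obtain
$$\sum_{t\in B}d_t\le\sum_{t\in B}(n-k_t)\frac{m_t}{n}=\sum_{j=1}^n\sum_{t\in B_j}\frac{m_t}{n}\le2G .$$
Adding (2) gives $D\le3G$. □

**Theorem 1.** *On every feasible instance of the Security-Game problem, the algorithm of Figure 1 runs in polynomial time and returns a solution of cost at most $(3+6\ln|\mathcal T|)\cdot\mathrm{OPT}$.*

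*Proof.* While $D>0$, Lemma 1 guarantees a trial with positive gain. The integer $D$ starts at no more than $n^2$, so it reaches $0$ within $n^2$ iterations, and the output is a solution. Each iteration takes $O(n^2|\mathcal S||\Theta|)$ arithmetic operations on numbers of polynomial size.

Consider an iteration that starts with total deficit $D$ and chooses a trial of cost $c$ and gain $g$. Every type satisfies $c(\theta)\ge(c/g)\,g(\theta)$. Summing over $\mathcal R^*$ and applying Lemma 1 gives $\mathrm{OPT}\ge(c/g)\,D/3$. Hence
$$c\le3\,\mathrm{OPT}\cdot\frac gD\le3\,\mathrm{OPT}\sum_{i=D-g+1}^{D}\frac1i .$$
The next iteration starts with total deficit $D-g$, so these ranges of $i$ are disjoint subsets of $\{1,\dots,n^2\}$. The total cost is therefore at most
$$3\,\mathrm{OPT}\sum_{i=1}^{n^2}\frac1i\le(3+6\ln n)\,\mathrm{OPT}. \qquad\square$$

*Remark.* The two partial solutions built in [2] have extra features. The one for thresholds above $1/e$ is deterministic, and the one for thresholds at most $1/e$ deploys its resources independently. Our algorithm provides these features too, if we use the quotas $m_t=\min(n,\lceil3nq_t\rceil)$. Now $m_t\le n$ and $m_t/n\le3q_t+1/n$, so the right side of (3) becomes $4G_j$, and the same proof gives the ratio $5+10\ln n$.

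If $q_t>1/e$, then $m_t=n$. So the assignment of any single day defends all such targets.

If $q_t\le1/e$, then $k_t/n\ge\min(1,3q_t)\ge2q_t$. Let each resource draw its own uniformly random day, independently of the others, and let $\phi_r$ be the fraction of days on which resource $r$ defends $t$. Then $\sum_r\phi_r\ge k_t/n\ge2q_t$. As in the final step of [2], the probability that $t$ is undefended is
$$\prod_r(1-\phi_r)\le e^{-2q_t}\le\frac1{1+2q_t}\le1-q_t,$$
where the last inequality uses $q_t\le1/2$. Running this variant on each class of targets separately thus recovers the guarantees of Theorems 1 and 2 of [2], with ratio $O(\log|\mathcal T|)$ in both cases.

## 4 Conclusion

The logarithmic approximation for security games with costly resources follows from one greedy algorithm and one counting lemma. The algorithm is deterministic, and the strategy it outputs is uniform on a list of at most $|\mathcal T|$ assignments.

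Because the problem contains Set Cover, no polynomial-time algorithm achieves ratio $(1-\varepsilon)\ln|\mathcal T|$ for a fixed $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$ [6]. Under that assumption, Theorem 1 is optimal up to a constant factor. We have not tried to determine the best leading constant.
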